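# Linear time-invariant control from magnitude measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks which discrete-time linear plants can be stabilized by a linear time-invariant controller that measures only the absolute values of the outputs. We show that every mode with an eigenvalue in $[1,\infty)$ must be seen by two sensors that are independent at that eigenvalue. This proves Kjellqvist's conjecture that no such controller stabilizes the integrator. For stabilizable and detectable plants, the condition is also sufficient in two cases. In the first, the plant is right invertible with no zero in $[1,\infty)$. In the second, there are two sensors, the plant is detectable from one of them, and neither has such a zero on its own. The controllers achieve finite $\ell_2$-gain from disturbances and sensor noise.

Consequently, two inputs and two magnitude sensors suffice for almost every plant of any order $n\ge2$, and neither number can be lowered. Linear periodic controllers stabilize all stabilizable and detectable plants, and period two suffices for almost every single-input single-output plant.

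## 1 Introduction

We study linear plants whose sensors discard the sign of what they measure:

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t=Cx_t,\qquad y_t=|z_t|+v_t. \tag{1}
$$

There are $n$ states, $m$ inputs and $p$ sensors, and the absolute value is taken componentwise. A linear time-invariant (LTI) controller is a system

$$
\xi_{t+1}=A_c\xi_t+B_cy_t,\qquad u_t=C_c\xi_t+D_cy_t \tag{2}
$$

of any finite order. We say that it *stabilizes* (1) if there are constants $\gamma,\beta$ such that

$$
\sum_{t=0}^N\|(x_t,\xi_t,u_t)\|^2\le\gamma^2\sum_{t=0}^N\|(w_t,v_t)\|^2+\beta\|(x_0,\xi_0)\|^2 \tag{3}
$$

for all horizons, disturbances and initial states. The same definition applies when the matrices in (2) are periodic.

Kjellqvist [2024] treated the integrator, $A=B=C=1$, as a dual control problem. His controller compares two sign hypotheses and switches between them, and he conjectured that no LTI controller is stabilizing. One might expect the same for any unstable plant, since (2) has no apparent means of testing a hypothesis.

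That expectation is wrong. Let $\alpha_{t+1}=\alpha_t+u^1_t$ be the pointing error of an antenna with two beams, and let $\delta_{t+1}=u^2_t$ be their adjustable offset. We measure the magnitudes of $z^1=\delta+\alpha$ and $z^2=\delta-\alpha$. Without disturbances, the controller

$$
u^1_t=\tfrac12(y^2_t-y^1_t),\qquad u^2_t=\tfrac12(y^1_t+y^2_t)-u^2_{t-1}
$$

gives $z^1_{t+1}=|z^2_t|-z^2_t$ and $z^2_{t+1}=|z^1_t|-z^1_t$ for $t\ge1$. Both outputs are nonnegative at time two, and the whole state is zero at time three. The controller removes the sign ambiguity by forcing the signs to be positive.

We therefore ask: *for which plants can an LTI controller do this job?* Theorem 2 gives our answer, and the following proposition collects its main consequences.

**Proposition 1.**

1. If $m=1$ or $p=1$, and $A$ has an eigenvalue in $[1,\infty)$, then no LTI controller stabilizes (1).
2. If $n,m,p\ge2$, then every $(A,B,C)$ outside a proper algebraic subset is stabilized by an LTI controller.
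3. Every stabilizable and detectable plant is stabilized by a linear periodic controller. Period two suffices for a minimal plant with $m=p=1$ whose poles and zeros of modulus at least one, taken together, contain no pair $s,-s$.

### 1.1 Related work

**Magnitude measurements.** Alspach [1972] and Rosdahl and Bernhardsson [2020] approximated stochastic dual controllers for an integrator with an ambiguous sign. Nešić and Sontag [1998] stabilized controllable and observable continuous-time plants from output magnitudes, robustly to measurement noise, with a nonlinear sampled-data controller. Kjellqvist [2024] derived a finite-dimensional information state for the minimax problem. He also observed that the linear law $u_t=(-1)^ty_t$ brings the undisturbed integrator to rest, an observation that Proposition 1.3 extends. Recent work on minimax dual control, such as Rantzer [2026], concerns unknown parameters and nonlinear controllers.

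**Topological obstructions.** Coron [1994] proved that $\dot x=u$, $y=x^2$ has no continuous time-invariant stabilizer. Brivadis et al. [2021, Theorem 3.1] extended this to radially symmetric outputs by showing that a reflection reverses an index. They also gave a nonlinear semiglobal stabilizer for invertible skew-symmetric $A$ with output $\frac12\|x\|^2$. Our necessity proof borrows their reflection argument and applies it at every growth rate.

**Positivity.** Positive real poles obstruct controllability with nonnegative inputs [Evans and Murthy, 1977]. Positive real zeros constrain the design of closed loops with sign-definite responses [Deodhare and Vidyasagar, 1990; Darbha, 2003]. As in that literature, we use polynomial multiples with nonnegative coefficients. We also use stable factorizations [Vidyasagar, 1985] and lifting [Khargonekar et al., 1985].

### 1.2 Contributions

The main contribution is the sufficiency part of Theorem 2. We know of no earlier characterization of LTI stabilizability from magnitudes. Without real unstable zeros, a triangular design makes the outputs nonnegative one after another. Such zeros occur on an open set of plants with two inputs and two sensors. To handle them, we add filters with successively longer delays that force gaps in the negative part of one output.

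The theorem does not decide every plant. Example 3 shows that some assumption on the zeros is needed.

### 1.3 Notation

Signals vanish for $t<0$ and are identified with power series in the delay $\lambda$, so that filtering is multiplication. Inequalities, $|f|$ and $f^-=\max(-f,0)$ are understood coefficientwise, and $\|f\|_r=\sum_t|f_t|r^t$. Superscripts index the components of vector signals, and $C_i$ is row $i$ of $C$.

The ring of real rational functions with no pole in $|\lambda|\le1$ is denoted $\mathcal S$. It is a principal ideal domain, and each nonzero element is a unit times a polynomial with all roots in $|\lambda|\le1$. The letter $c$ denotes constants that may change between occurrences.

## 2 Linear magnitude feedback

This section states the two-sensor condition, proves that it is necessary, and constructs the controllers.

### 2.1 Problem formulation

An unstable mode that is unreachable or unobservable rules out (3), so we make the following assumption.

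**Assumption 1.** $(A,B)$ is stabilizable and $(C,A)$ is detectable.

For real $s$, the amplitudes of the outputs that the plant can sustain with growth $s^t$ form the subspace

$$
Z(s)=\{Cx:\ sx=Ax+Bu\text{ for some }u\}\subseteq\mathbb R^p .
$$

A *real unstable mode* is an eigenvector $\phi$ of $A$ with an eigenvalue $\mu\in[1,\infty)$. Sensor $i$ *sees* it if $C_i\phi\ne0$. Sensors $i$ and $j$ are *independent at $\mu$* if $z\mapsto(z^i,z^j)$ maps $Z(\mu)$ onto $\mathbb R^2$.

**Two-sensor condition.** Every real unstable mode is seen by two sensors that are independent at its eigenvalue.

**Theorem 2.** Under Assumption 1, the two-sensor condition is necessary for the existence of a stabilizing LTI controller. It is also sufficient in each of the following cases:

- **(a)** $Z(s)=\mathbb R^p$ for all $s\ge1$.
- **(b)** $p=2$, the pair $(C_1,A)$ is detectable, and for every $s\ge1$ neither coordinate vanishes identically on $Z(s)$.

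Case (a) says that the plant is right invertible and has no zero in $[1,\infty)$. Case (b) allows such zeros, of any multiplicity, provided neither sensor has one on its own. Neither case restricts negative or complex zeros.

**Example 1 (Full actuation).** If $B=C=I$, then (a) holds. A stabilizing LTI controller exists if, and only if, no coordinate vector is an eigenvector of $A$ with an eigenvalue in $[1,\infty)$.

**Example 2 (One sensor).** A minimal plant with one sensor and no zero in $[1,\infty)$ has a stabilizing LTI controller if, and only if, it has no pole in $[1,\infty)$. Negative and complex unstable poles are no obstacle, whatever their number and size.

**Example 3 (Rectification onto a zero).** Consider a minimal realization of $(s-\rho)/(s(s+\rho))$ with $\rho\ge1$. The two-sensor condition holds vacuously, yet no LTI controller is stabilizing.

To see this, let $A\phi=-\rho\phi$. If $\rho$ is not an eigenvalue of $A_c$, the controller has a response $\rho^t(\xi,u)$ to $y_t=\rho^t|C\phi|$. Put $x'=(\rho I-A)^{-1}Bu$. Then $Cx'=0$, so $x_t=(-\rho)^t\phi+\rho^tx'$ closes the loop and does not decay. If $\rho$ is an eigenvalue of $A_c$, use its eigenvector in the same way, with $y=0$ and $x_t=\rho^tx'$.

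### 2.2 An obstruction

**Proof of necessity in Theorem 2.** Suppose that the condition fails for the mode $\phi$ with eigenvalue $\mu$. Fix a controller (2). For $0\le\theta\le1/\mu$, define

$$
\Psi_\theta(x,u,\xi)=\begin{bmatrix}x-\theta(Ax+Bu)\\ u-C_c\xi-D_c|Cx|\\ \xi-\theta(A_c\xi+B_c|Cx|)\end{bmatrix}.
$$

These maps are continuous and positively homogeneous, and $\Psi_0$ vanishes only at the origin. A nontrivial zero of $\Psi_\theta$ with $\theta>0$ gives a nonzero undisturbed trajectory $\theta^{-t}(x,\xi)$, which violates (3).

Suppose that there is no such zero. Then all the $\Psi_\theta$ have the same Brouwer degree on the unit ball. This degree is one, because scaling $C_c$ and $D_c$ to zero deforms $\Psi_0$ into the identity.

Now take $\theta=1/\mu$. The first block vanishes precisely on $V=\{(x,u):\mu x=Ax+Bu\}$. Let $(x,u)\mapsto(\bar x,\bar u)$ be a linear projection onto $V$, and replace $(x,u)$ by $(\bar x,\bar u)$ in the other two blocks. The straight-line homotopy to this new map creates no zeros, so the degree is still one.

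By detectability, some sensor $j$ sees $\phi$. Put $\ell(x,u)=C_j\bar x/C_j\phi$. Since $(\phi,0)\in V$, we have $\ell(\phi,0)=1$, and the linear map

$$
(x,u,\xi)\mapsto(x-2\ell(x,u)\phi,\ u,\ \xi)
$$

has determinant $-1$. It preserves the first block, $\bar u$, and $C_i\bar x$ for each sensor $i$ that does not see $\phi$. A sensor $i$ that sees $\phi$ is proportional to sensor $j$ on $Z(\mu)$. Thus $C_i\bar x=\ell(x,u)C_i\phi$, and this quantity only changes sign.

The new map is therefore invariant under a reflection. Its degree equals its own negative, a contradiction. ∎

**Remark.** For the integrator, the conjecture holds even for infinite-dimensional controllers started at rest. Let $u=\mathcal Ky$ for any power series $\mathcal K$, and let $x^{\uparrow},x^{\downarrow}$ be the undisturbed responses to $x_0=1$ and $x_0=-1$. Eliminating $\mathcal K$ gives

$$
\big((1-\lambda)x^{\uparrow}-1\big)\,|x^{\downarrow}|=\big((1-\lambda)x^{\downarrow}+1\big)\,|x^{\uparrow}|.
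$$

If both responses tended to zero, then $(1-\lambda)x^{\uparrow}(\lambda)$ and $(1-\lambda)x^{\downarrow}(\lambda)$ would tend to zero as $\lambda\uparrow1$. The two sides would then have opposite signs for $\lambda$ near one.

### 2.3 Forcing the signs

Put $e=z^-$, so that $y=z+2e+v$. We regard $2e$ as a measurement error and shape its effect on $z$.

Choose $K,L$ such that $A+BK$ and $A+LC$ are Schur stable, and define

$$
\mathcal N=\lambda C\big(I-\lambda(A+BK)\big)^{-1}B,\qquad \Omega=\lambda\big(I-\lambda(A+LC)\big)^{-1}L,\qquad \mathcal M=I+C\Omega .
$$

For $Q,Q'\in\mathcal S^{m\times p}$, implemented by stable realizations, consider the LTI controller

$$
\hat x_{t+1}=A\hat x_t+Bu_t-L\eta_t,\qquad \eta=y-C\hat x,\qquad u=K\hat x+Q\eta+Q'y. \tag{4}
$$

**Lemma 3.** Under (4),

$$
z=Re+U|z|+d,\qquad R=2\mathcal N(Q\mathcal M-K\Omega),\qquad U=\mathcal NQ', \tag{5}
$$

where $d$ is the response of a stable linear system to $w$, $v$ and the initial state. If (5) has finite $\ell_2$-gain from $d$ to $z$, then (4) stabilizes the plant. Moreover, for $0<r\le1$ and $s=1/r$,

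$$
\operatorname{im}\mathcal N(r)=Z(s),\qquad \ker\mathcal M(r)=C\ker(sI-A), \tag{6}
$$

and $R(r)C\phi=-2C\phi$ whenever $A\phi=s\phi$.

*Proof.* With $\tilde x=x-\hat x$, we have $\eta=C\tilde x+2e+v$ and

$$
\begin{aligned}
\tilde x_{t+1}&=(A+LC)\tilde x_t+L(2e_t+v_t)+w_t,\\
x_{t+1}&=(A+BK)x_t+B(Q\eta+Q'y-K\tilde x)_t+w_t .
\end{aligned}
$$

This gives (5). It also shows that all closed-loop signals are outputs of a stable linear system driven by $e,|z|,w,v$, which proves the second claim.

The first identity in (6) follows by substituting $u=Kx+u'$ in the definition of $Z(s)$. If $\mathcal M(r)\nu=0$, then $x=-\Omega(r)\nu$ satisfies $Cx=\nu$ and $Ax=sx$. Conversely, $A\phi=s\phi$ gives $\Omega(r)C\phi=-\phi$ and $\mathcal N(r)K\phi=-C\phi$. These relations imply the remaining claims. ∎

Suppose that $\mathcal N$ has full normal row rank. Let $b\in\mathcal S$ be a greatest common divisor of its $p\times p$ minors, and let $k\ge1$ be the order of $b$ at the origin. We record three facts.

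- For $r\in(0,1]$, we have $b(r)=0$ exactly when $Z(1/r)\ne\mathbb R^p$.
- Cramer's rule and Bézout's identity give $b\mathcal S^p\subseteq\mathcal N\mathcal S^m$. We may therefore choose any $U\in b\mathcal S^{p\times p}$, and add any element of $b\mathcal S^{p\times p}\mathcal M$ to $R$.
- Since $\mathcal M(0)=I$, we may take $Q$ to be a Taylor polynomial of $K\Omega\mathcal M^{-1}$. This gives a choice $R=R_0$ with entries in $\lambda^k\mathcal S$.

We use Pólya's theorem [1928] in its one-variable form: *if a real polynomial $q$ is positive on $[0,\infty)$, then $(1+\lambda)^iq\ge0$ coefficientwise for some $i$.*

**Lemma 4.** Let $\pi\in\mathcal S$ have order $k$ at the origin and no zero in $(0,1]$. Every $f\in\lambda^k\mathcal S$ has a majorant $f^\sharp\ge|f|$ in $\pi\mathcal S$. For polynomial $f$, we may take $f^\sharp=\pi^+|f|$, where the polynomial $\pi^+$ depends only on $\pi$.

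*Proof.* Up to a unit, $\pi=\lambda^kq$, where $q$ is a polynomial that is positive on $[0,\infty)$ and $q(0)=1$. Let $\pi^+=(1+\lambda)^iq\ge0$. As $\pi^+(0)=1$, this handles polynomial $f$. In general, take $f^\sharp=c\lambda^k\pi^+/(1-\theta\lambda)$ with $\theta<1$ close to one and $c$ large. ∎

**Proof of Theorem 2(a).** Here $b$ has no zero in $(0,1]$. No real unstable mode is seen by exactly one sensor. Hence, by (6) and $\mathcal M(0)=I$, no column of $\mathcal M$ vanishes at a point of $[0,1]$.

Let $g_i$ be a greatest common divisor of column $i$. By Bézout's identity, we can add any multiple of $bg_i$ to $R_{ii}$ while changing only row $i$ of $R$, and only by multiples of $b$. Starting from $R_0$ and applying Lemma 4 with $\pi=bg_i$, we obtain an $R$ with entries in $\lambda^k\mathcal S$ and

$$
R_{ii}\ge0,\qquad i=1,\dots,p .
$$

Next, apply Lemma 4 with $\pi=b$ to choose a strictly lower triangular $U$ with $U_{ij}\ge|R_{ij}|$ for $j<i$. Since $0\le e^j\le|z^j|$, we have $R_{ij}e^j+U_{ij}|z^j|\ge0$ for $j<i$. Row $i$ of (5) therefore yields

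$$
e^i\le|d^i|+\sum_{j>i}|R_{ij}|\,e^j .
$$

This bounds $e^p,e^{p-1},\dots,e^1$ in turn, in $\ell_2$ on every horizon, by a constant times the norm of $d$. Equation (5) then bounds $z^1,z^2,\dots,z^p$ in turn. Lemma 3 completes the proof. ∎

### 2.4 Real zeros

Assume (b) and the two-sensor condition. If there is no real unstable mode, case (a) applies to the first sensor alone. Otherwise $Z(\mu)=\mathbb R^2$ for some $\mu\ge1$, so $\mathcal N$ has full normal row rank.

Choose $L$ and $Q$ with zero second columns. Then $\mathcal M$ is lower triangular with diagonal $(a,1)$, where $a(0)=1$. By (6), the zeros of $a$ in $(0,1]$ are the reciprocals of the real unstable eigenvalues. The second column of $R$ is zero.

Take $U_{12}=H$ and let the other entries of $U$ vanish. In this subsection, $e$ denotes the scalar signal $e^1$. Equation (5) becomes

$$
z^1=Fe+H|z^2|+d^1,\qquad z^2=Ge+d^2. \tag{7}
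$$

Let $(F_0,G_0)$ be the first column of $R_0$, which can be chosen with the same structure. A triple $(F,G,H)$ is achievable by (4) if

$$
\begin{bmatrix}F-F_0\\G-G_0\end{bmatrix}\in a\mathcal N\mathcal S^m,\qquad H\in b\mathcal S. \tag{8}
$$

We first turn (8) into interpolation conditions. Let $r_1<\dots<r_J$ be the zeros of $ab$ in $(0,1]$, with multiplicities $k_j$, and put $\pi_j=(\lambda-r_j)^{k_j}$. Up to a unit, $ab=\pi_0\pi_1\cdots\pi_J$, where $\pi_0$ is the real polynomial formed from the remaining zeros in $|\lambda|\le1$. By the two-sensor condition, each $r_j$ is of exactly one of two types.

- *Pole:* $a(r_j)=0$. Lemma 3 gives $G_0(r_j)C_1\phi=-2C_2\phi\ne0$ for the corresponding mode, so $G_0(r_j)\ne0$.
- *Zero:* $b(r_j)=0$. By (b), there is $q_j\in\mathbb R^m$ such that both entries of $\mathcal N(r_j)q_j$ are nonzero. The ratio $\kappa_j=(\mathcal Nq_j)^2/(\mathcal Nq_j)^1$ of the second entry to the first is analytic and nonzero at $r_j$.

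Congruence modulo $\pi_j$ will mean agreement of Taylor coefficients, up to multiplicity, at the roots of $\pi_j$. Consider the conditions

$$
\begin{aligned}
(\mathrm I_0)\quad &F\equiv F_0,\quad G\equiv G_0,\quad H\equiv0 &&\bmod \pi_0,\\
(\mathrm I_j)\quad &F\equiv F_0,\quad G\equiv G_0 &&\bmod \pi_j\quad\text{at a pole},\\
(\mathrm I_j)\quad &G-G_0\equiv\kappa_j(F-F_0),\quad H\equiv0 &&\bmod \pi_j\quad\text{at a zero}.
\end{aligned}
$$

Together they imply (8). The claim for $H$ is immediate. For the other claim, choose a polynomial vector $q$ congruent to $q_j(F-F_0)/(a(\mathcal Nq_j)^1)$ at each zero, and congruent to zero modulo the other factors. The vector in (8) differs from $a\mathcal Nq$ by an element of $ab\mathcal S^2\subseteq a\mathcal N\mathcal S^m$.

From now on, a *triple* consists of three polynomials that vanish at the origin, and

$$
\Lambda e=Fe+H|Ge| .
$$

A *solution* of the triple is a sequence $e\ge0$ with $e_t\le(\Lambda e)^-_t$ for all sufficiently large $t$. The triple is *$r$-stable* if $r^te_t\to0$ for every solution. Adding a nonnegative polynomial to $F$ can only shrink the set of solutions.

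**Lemma 5.** Let a triple be $r$-stable. There is a series $\Theta\ge0$ with $\|\Theta\|_r<\infty$ such that

$$
d\ge0,\quad 0\le e\le(\Lambda e)^-+d\quad\Longrightarrow\quad e\le\Theta d .
$$

Moreover, all triples sufficiently close to it in $\|\cdot\|_r$, of any degree, are $r$-stable.

*Proof.* Rescaling $e_t$ to $r^te_t$ reduces the problem to $r=1$. Write $e_t=\theta_t((\Lambda e)^-_t+d_t)$ with $\theta_t\in[0,1]$. This is a recursion for a finite vector $\chi_t$ of past values of $e$. It is positively homogeneous and Lipschitz in $(\chi_t,d_t)$, uniformly in $\theta_t$.

For $d=0$, every trajectory from a nonnegative initial vector tends to zero. The set of nonnegative unit vectors and the set $[0,1]^{\mathbb N}$ are compact. Hence every such trajectory halves its norm within a uniformly bounded time. By homogeneity, the decay is uniformly exponential. The Lipschitz property now gives $T$ and $c$ such that, for general $d$,

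$$
\|\chi_{t+T}\|\le\tfrac12\|\chi_t\|+c\sum_{i=t}^{t+T-1}d_i .
$$

Iteration proves the first claim, with a geometrically decaying $\Theta$.

For a second triple and $e\ge0$, we have $|\tilde\Lambda e-\Lambda e|\le Ee$, where

$$
E=|\tilde F-F|+|\tilde H-H|\,|\tilde G|+|H|\,|\tilde G-G| .
$$

A solution of the second triple thus satisfies $e\le\Theta(Ee+d)$ for a finitely supported $d\ge0$. If $\|\Theta\|_1\|E\|_1<1$, summing over finite horizons shows that $e$ is summable. ∎

The next lemma is the central step. A long delay makes a term negligible in $\|\cdot\|_r$ while leaving its values at $r_j>r$ free. This lets us impose the conditions one at a time.

**Lemma 6.** For $j=0,\dots,J$, there is a triple that satisfies $(\mathrm I_0),\dots,(\mathrm I_j)$ and whose solutions are all eventually zero.

*Proof.* Throughout, $f^\sharp=\pi^+|f|$ is the majorant from Lemma 4 with $\pi=\pi_0$. For $j=0$, choose polynomials $f\equiv F_0$ and $G\equiv G_0$ modulo $\pi_0$. Both are divisible by $\lambda^k$. The triple $(f+f^\sharp,G,0)$ satisfies $(\mathrm I_0)$ and has $\Lambda e\ge0$.

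Let $j\ge1$, and take the triple $(F,G,H)$ from stage $j-1$. Fix $r\in(r_{j-1},r_j)$, where $r_0=0$. The triple is $r$-stable. Put $\Pi=\pi_0\cdots\pi_{j-1}$. Adding multiples of $\Pi$ to a triple preserves the earlier conditions. We use two interpolation facts.

*(i) Every residue class modulo $\pi_j$ contains polynomial multiples of $\Pi$ with arbitrarily small $\|\cdot\|_r$.* Indeed, take $\Pi\lambda^iq$ with $\deg q<k_j$. The required coefficients of $q$ are $O(i^{k_j}r_j^{-i})$, and $r<r_j$.

*(ii)* For a polynomial multiple $f$ of $\pi_0$, let $[f]$ be the polynomial of degree less than $\deg(\Pi\pi_j)$ with $[f]\equiv f$ modulo $\Pi$ and $[f]\equiv0$ modulo $\pi_j$. It depends linearly on finitely many derivatives of $f$ at $r_1,\dots,r_{j-1}$. Hence, *for each $r'>r_{j-1}$ there is $c$ with $\|[f]\|_r\le c\|f\|_{r'}$.* The difference $f-[f]$ is a multiple of $\Pi$ and is congruent to $f$ modulo $\pi_j$.

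**Step 1: a small adjustment.** By (i) and Lemma 5, we may add a small multiple of $\Pi$ to $G$ or $H$, retaining $r$-stability, so that modulo $\pi_j$

$$
G\equiv G_0\quad\text{at a pole},\qquad H\equiv0\quad\text{at a zero}.
$$

Keep the name $(F,G,H)$ for the result. Choose $\epsilon\in(0,1]$ such that all triples within distance $\epsilon$ of it are $r$-stable. Distance means the largest $\|\cdot\|_r$ of the three differences.

Consider the triples $(F',G',H')$ that differ from $(F,G,H)$ by polynomials of degree less than $\deg(\Pi\pi_j)$ and norm at most one. There are $\ell\ge1$ and $c_0$ such that, for all of them,

$$
W=|F'|+|H'|\,|G'|\quad\text{satisfies}\quad W(0)=0,\quad \deg W\le\ell,\quad \|W\|_r\le c_0. \tag{9}
$$

**Step 2: a delayed positive pulse.** For $D\ge\max(k,\ell)$, let

$$
\Phi=\Big(c_0\sum_{i=D}^{D+\ell-1}(\lambda/r)^i\Big)^{\sharp}.
$$

For $r'\in(r_{j-1},r)$, we have $\|\Phi\|_{r'}\to0$ as $D\to\infty$. By (ii), we can fix $D$ so that $\|[\Phi]\|_r<\epsilon/2$.

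**Step 3: interpolation at $r_j$.** We construct increments $(\Delta F,\Delta G,\Delta H)$ that are multiples of $\pi_0$ and have arbitrarily small norms. All congruences in this step are modulo $\pi_j$.

At a pole, $G(r_j)\ne0$. By (i), there is a small multiple $h$ of $\Pi$ with $F+\Phi+hG\equiv F_0$. Set

$$
(\Delta F,\Delta G,\Delta H)=(hG,\ 0,\ h^\sharp). \tag{10}
$$

At a zero, let $\sigma=\operatorname{sign}\kappa_j(r_j)$. The class of $\sigma\kappa_j$ contains a polynomial that is positive on $[0,\infty)$: take its Taylor polynomial of degree less than $k_j$ and add a large constant times $\pi_j^2$. Pólya's theorem then gives polynomials $P,P'\ge0$ with $P'(0)=1$ and $\sigma P'\equiv\kappa_jP$. By (i), choose a small multiple $h$ of $\Pi$ with

$$
G+h-G_0\equiv\kappa_j(F+\Phi-F_0).
$$

The polynomial $\Gamma=P'h^\sharp+\sigma h$ is nonnegative, and $\sigma\Gamma\equiv\kappa_jPh^\sharp+h$. Set

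$$
(\Delta F,\Delta G,\Delta H)=(Ph^\sharp-H\Gamma,\ \sigma\Gamma,\ 0). \tag{11}
$$

In both cases, $(F+\Phi+\Delta F,\ G+\Delta G,\ H+\Delta H)$ satisfies $(\mathrm I_j)$. The increments have norms at most $c\|h\|_r$, with $c$ independent of $h$. To restore the earlier conditions, define

$$
\begin{aligned}
(F',G',H')&=(F-[\Phi]-[\Delta F],\ \ G-[\Delta G],\ \ H-[\Delta H]),\\
(\tilde F,\tilde G,\tilde H)&=(F'+\Phi+\Delta F,\ \ G'+\Delta G,\ \ H'+\Delta H).
\end{aligned}
$$

The new triple satisfies $(\mathrm I_0),\dots,(\mathrm I_j)$. For small enough $h$, the bounds (9) apply to $(F',G',H')$, and $(\tilde F-\Phi,\tilde G,\tilde H)$ is within $\epsilon$ of $(F,G,H)$. Since $\Phi\ge0$, the new triple is $r$-stable.

**Step 4: forcing a gap.** We claim that for all $e\ge0$,

$$
\tilde\Lambda e\ge\Phi e-We. \tag{12}
$$

At a pole, $G'=G$, and (10) gives

$$
\tilde\Lambda e=\Phi e+F'e+H'|Ge|+\big(hGe+h^\sharp|Ge|\big).
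$$

The last parenthesis is nonnegative. At a zero, $H'=H$, and (11) gives

$$
\tilde\Lambda e=\Phi e+F'e+Ph^\sharp e+H\big(|G'e+\sigma\Gamma e|-\Gamma e\big).
$$

Since $\Gamma e\ge0$, the last parenthesis has absolute value at most $|G'e|$. This proves (12) in both cases.

Now let $e$ be a solution of the new triple. As $r^te_t\to0$, there are arbitrarily late times $\tau$ with $r^\tau e_\tau=\max_{t\ge\tau}r^te_t$. Choose one after which the inequality defining a solution holds. For $D\le t-\tau<D+\ell$, the definition of $\Phi$, the bounds (9) and $D\ge\ell$ give

$$
r^t(\Phi e)_t\ \ge\ c_0r^\tau e_\tau\ \ge\ r^t(We)_t .
$$

By (12), $e_t=0$ at these $\ell$ consecutive times. Since $W(0)=0$ and $\deg W\le\ell$, inequality (12) keeps $e$ at zero from then on. ∎

**Proof of Theorem 2(b).** The triple from Lemma 6 with $j=J$ is achievable and $1$-stable. In the closed loop (7),

$$
0\le e\le(\Lambda e)^-+|d^1|+|H|\,|d^2| .
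$$

Lemma 5 and Young's convolution inequality give finite $\ell_2$-gain from $d$ to $e$. Equation (7) extends the bound to $z^2$ and then to $z^1$. Lemma 3 completes the proof. ∎

## 3 Generic plants and periodic control

We now specialize Theorem 2 to obtain the statements in the introduction.

**Proof of Proposition 1.1.** We may suppose that Assumption 1 holds. For $\mu\ge1$, the matrix $[\mu I-A,\ -B]$ is then onto, so $\dim Z(\mu)\le\min(m,p)=1$. No two sensors are independent at $\mu$, and the two-sensor condition fails. ∎

**Proof of Proposition 1.2.** Discard all but two inputs and two sensors. We impose three requirements, each of which holds outside a proper algebraic subset.

First, require $(A,B)$ to be controllable and both pairs $(C_i,A)$ to be observable. Then both sensors see every mode.

Second, require each row of $C\operatorname{adj}(sI-A)B$ to consist of two polynomials with no common root. This follows from the nonvanishing of two resultants. They are not identically zero: for observable $(C_i,A)$, the map taking a column $B_j$ to $C_i\operatorname{adj}(sI-A)B_j$ is a bijection onto the polynomials of degree less than $n$. The columns of $C\operatorname{adj}(sI-A)B$ lie in $Z(s)$, so (b) holds.

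Third, require

$$
\zeta(s)=\det\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}
$$

to be nonzero at all eigenvalues of $A$. This is the polynomial condition $\det\zeta(A)\ne0$. It holds when $A$ is the cyclic shift and $B=C^{\mathsf T}$ consists of the first two coordinate vectors, because then $\zeta(s)=\pm s^{n-2}$. The requirement gives $Z(\mu)=\mathbb R^2$ at each real unstable eigenvalue.

The two-sensor condition therefore holds, and Theorem 2(b) applies. ∎

**Proof of Proposition 1.3.** Choose a period $\omega$ and a list of samples $(i,t)$ with $0\le t<\omega$, where $(i,t)$ means reading sensor $i$ at time $t$ of each period. Form a lifted plant as follows:

- its state is $x$ at the start of a period, together with the sampled values of $z$ from the previous period;
- its outputs are those stored values;
- its input consists of the $\omega$ inputs of the current period.

An LTI controller for the lifted plant is a causal linear periodic controller for (1). The gain bound carries over, since intermediate states are linear functions of the lifted signals. The initial content of the controller's sample memory counts as measurement noise.

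The lifted space $\bar Z(s)$ consists of the sample vectors of undisturbed trajectories with $x_\omega=sx_0$. Suppose that distinct eigenvalues of $A$ of modulus at least one have distinct $\omega$th powers. Then the unstable left and right eigenvectors of $A^\omega$ are eigenvectors of $A$. By the Hautus test, the lifted plant is stabilizable. Moreover, sample $(i,t)$ sees the mode corresponding to $\phi$ exactly when $C_i\phi\ne0$.

For the general claim, discard the sensors that see no eigenvector with an eigenvalue of modulus at least one. If none remains, $A$ is stable and $u=0$ suffices. Otherwise, each remaining sensor is nonzero on the reachable subspace, because that subspace contains all unstable modes. Sample each of these sensors twice, using distinct times among $n,2n,\dots,2pn$. Let $\omega\ge(2p+1)n$ be a prime large enough to keep the powers of the eigenvalues distinct.

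Starting from $x_0=0$, the inputs can assign all samples arbitrarily and then return to $x_\omega=0$. Hence $\bar Z(s)$ is the whole output space. Every unstable mode is seen at least twice, so Theorem 2(a) applies.

For the claim about period two, sample the single sensor at times zero and one. The hypothesis keeps the squares of the unstable eigenvalues distinct, so both samples see every unstable mode. For $\rho\ge1$, the trajectories proportional to $\rho^t$ and $(-\rho)^t$ show that

$$
\bar Z(\rho^2)\supseteq\begin{bmatrix}1\\ \rho\end{bmatrix}Z(\rho)+\begin{bmatrix}1\\ -\rho\end{bmatrix}Z(-\rho).
$$

Here $Z(\pm\rho)=\mathbb R$ unless $\pm\rho$ is a zero of the plant. At most one of these two numbers is a zero, so (b) holds. If one of them is a pole, then minimality and the hypothesis imply that neither is a zero. In that case $\bar Z(\rho^2)=\mathbb R^2$, which gives the two-sensor condition. Theorem 2(b) completes the proof. ∎

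## 4 Conclusion

The integrator resists LTI control because a real unstable mode needs two independent magnitude sensors. Under either hypothesis of Theorem 2, this is the only obstacle beyond stabilizability and detectability. Generically, a second input and a second sensor remove it, and for a single-input single-output plant so does a clock of period two.

Two questions remain open. The first is a complete characterization for plants with zeros in $[1,\infty)$ outside case (b), where Example 3 shows that further obstructions exist. The second concerns performance. Our constructions may use long delays and large gains, and we have not compared their $\ell_2$-gain with that of the minimax dual controller.

## References

D. Alspach. Dual control based on approximate a posteriori density functions. *IEEE Transactions on Automatic Control*, 17(5), 1972.

L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres. New perspectives on output feedback stabilization at an unobservable target. *ESAIM: Control, Optimisation and Calculus of Variations*, 27:102, 2021.

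J.-M. Coron. On the stabilization of controllable and observable systems by an output feedback law. *Mathematics of Control, Signals, and Systems*, 7, 1994.

S. Darbha. On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response. *Automatica*, 39, 2003.

G. Deodhare and M. Vidyasagar. Design of non-overshooting feedback control systems. *IEEE Conference on Decision and Control*, 1990.

M. E. Evans and D. N. P. Murthy. Controllability of discrete-time systems with positive controls. *IEEE Transactions on Automatic Control*, 22, 1977.

P. P. Khargonekar, K. Poolla, and A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Transactions on Automatic Control*, 30, 1985.

O. Kjellqvist. Minimax dual control with finite-dimensional information state. *Proceedings of Machine Learning Research*, 242:299–311, 2024. arXiv:2312.05156.

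D. Nešić and E. D. Sontag. Input-to-state stabilization of linear systems with positive outputs. *Systems & Control Letters*, 35, 1998.

G. Pólya. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 73, 1928.

A. Rantzer. Minimax optimal dual control – the single input case. arXiv:2604.18550, 2026.

C. Rosdahl and B. Bernhardsson. Dual control of linear discrete-time systems with time-varying parameters. *International Conference on Control, Automation and Diagnosis*, 2020.

M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.
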